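# APPROXIMATING NESTED AND NON-NESTED SCHEDULES FOR MULTI-ITEM DISTRIBUTION SYSTEMS WITH TIME-VARYING DEMAND

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION.

We study the scheduling of shipments of many items through a tree of stocking locations. The system is that of Roundy [1988]. Order costs are attached to a hierarchy of item families at each location, holding costs are linear, and shortages are forbidden. Roundy assumed constant demand rates. Here demand is known in advance, but varies arbitrarily by item, location and period. Order costs do not vary with time.

With constant demand, both the best nested policy and the best unrestricted policy can be approximated within 2%, whatever the shapes of the two trees [Roundy 1986, 1988]. Roundy remarked that nested schedules are much easier to compute. He also suggested looking for a class of networks that covers his own, directed trees, and series–parallel networks. We ask whether guarantees independent of the network survive when demand varies. They do for nested schedules, on just such a class. Under the Unique Games Conjecture they do not for unrestricted schedules.

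Let $D$ be the depth of the family tree and $H$ the number of echelons. We prove three results.

1. A randomized algorithm finds, in expected polynomial time, a nested schedule whose expected cost is at most **25** times that of an optimal *nested* schedule, for all $D$ and $H$. The bound holds on every *dismantlable* network, a class that covers the three types just mentioned (Theorem 7).

2. An optimal *unrestricted* schedule can be approximated in deterministic polynomial time within
$$\min\{\,4D(1+\lfloor\log_2H\rfloor)^2,\ \ 2D+\rho,\ \ 2H+1\,\}.$$
Here $\rho$ bounds the factor by which the holding cost of an item grows as it moves downstream (Theorem 9).

3. Assuming the Unique Games Conjecture, for every large fixed $D$ it is NP-hard to approximate an optimal unrestricted schedule within $\Omega(D/\log D)$, even when $\rho=1$ and $H=D+1$ (Theorem 10).

Thus, under the conjecture and for bounded $\rho$, the best ratio for unrestricted schedules lies between $\Omega(D/\log D)$ and $O(D)$. In Roundy's work $D$ affects only the running time. Here it determines the attainable accuracy, up to a logarithm.

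### Problem Description.

The periods are $1,\dots,T$. The locations form an arborescence, and goods enter at its root. Every other location $\ell$ is supplied by its predecessor $\varphi(\ell)$. The largest number of locations on a path from the root is $H$.

A *family* is a set of items, and any two families are disjoint or comparable. Each single item $J$ is a family, and so is the set of all items. We write $\beta(F)$ for the smallest family properly containing $F$. The largest number of families containing one item is $D$. A cost $K_{F\ell}\ge0$ is paid in each period in which location $\ell$ orders any item of $F$.

Item $J$ has echelon holding cost rate $h_{J\ell}\ge0$ at $\ell$. Its conventional rate at $\ell$ is the sum of the echelon rates on the path from the root to $\ell$. Let $\rho\ge1$ be the least number such that every conventional rate is at most $\rho$ times the rate of the same item at the root ($\rho=\infty$ if there is none). Initial inventories and lead times are zero.

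A *demand point* $q=(J,\ell,t)$ requires $d_q>0$ units of $J$ at $\ell$ in period $t$. Let $\ell_1,\dots,\ell_k=\ell$ be the path from the root. An *itinerary* for $q$ is a sequence of periods $s_1\le\dots\le s_k\le t$, where the goods reach $\ell_j$ in period $s_j$. Its holding cost is
$$d_q\sum_{j=1}^k h_{J\ell_j}(t-s_j).$$
By linearity, nothing is gained by splitting a demand among itineraries.

A *schedule* consists of sets $S_{F\ell}$ of order periods, with $S_{F\ell}\subset S_{\beta(F)\ell}$, and an itinerary for each demand point with $s_j\in S_{J\ell_j}$. Its cost is $\sum K_{F\ell}|S_{F\ell}|$ plus the holding costs. It is *nested* if $S_{J\varphi(\ell)}\subset S_{J\ell}$ for every item $J$ and every $\ell$ other than the root. An order required by nestedness is paid for even if its quantity is zero. The best nested schedule can cost much more than the best schedule.

### Extensions of the Model.

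The algorithms also allow non-negative echelon holding rates that vary by period. The inequality defining $\rho$ must then hold in every period. The proofs do rely on order costs being constant in time.

### Review of the Literature.

Maxwell and Muckstadt [1985] and Roundy [1986] obtained constant-demand guarantees for general networks. With time-varying demand, the joint replenishment problem ($H=1$, $D=2$) is already NP-hard [Arkin, Joneja and Roundy 1989]. Constant ratios are known for that problem and for assembly systems [Levi, Roundy and Shmoys 2006], for one warehouse with many retailers [Levi et al. 2008], and for a tree of families at one location [Cheung et al. 2016]. For single-item distribution trees, Stauffer [2018] obtained ratios linear in $H$.

The nested problem is a special case of joint replenishment with submodular order costs. The algorithm of Bosman and Olver [2020] therefore gives the ratio $O(\log\log\min\{N,T\})$ on a network with $N$ nodes. Levi, Perakis and Zhang [2026] obtain constant ratios when the order cost depends on a bounded number of weighted category totals. Neither result gives a constant for two trees of arbitrary size. We know of no published super-constant hardness result for the present system.

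Several of our tools are borrowed. Replacing holding costs by time windows read from a linear program is standard; see Nagarajan and Shi [2016]. Thinning a set of order periods down a tree appears in Becchetti et al. [2009] and Cheung et al. [2016]. Our sampling at many rates is related in spirit to quasi-uniform sampling [Varadarajan 2010]. The term "dismantlable" comes from lattice theory [Rival 1974]. Sources for the hardness proof are given in Section 4.

### Modelling the Problem.

Roundy's network $\mathcal G$ has a node $(F,\ell)$ for each family and location. Its arcs are $(F,\varphi(\ell))\to(F,\ell)$ and $(F,\ell)\to(\beta(F),\ell)$. In a nested schedule we may take $S_{F\ell}=\bigcup_{J\in F}S_{J\ell}$, so the order sets grow along every arc. The latest orders for $J$ up to period $t$ at $\ell_1,\dots,\ell_k$ then form an itinerary, and it is a cheapest one. The nested problem therefore has the form
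$$\text{(N)}\qquad \min\ \sum_nK_n|S_n|+\sum_{(n,t)\in\mathcal D}g_{nt}\big(\max(S_n\cap[1,t])\big)$$
$$\text{such that } S_m\subset S_n \text{ for all arcs }(m,n),\qquad S_n\cap[1,t]\neq\emptyset\text{ for all }(n,t)\in\mathcal D.$$
Here $\mathcal D$ consists of the pairs $((J,\ell),t)$ with positive echelon demand, and $g_{nt}(s)$ is $h_{J\ell}(t-s)$ times that demand. We will consider (N) on other acyclic networks too, with any set $\mathcal D$ and any non-negative, non-increasing functions $g_{nt}$.

For a vector $y$ indexed by periods, let $y(I)$ be its sum over $I$ and $|y|$ its total sum. The linear relaxation of (N) is
$$\text{(LN)}\qquad\min\ \sum_nK_n|y_n|+\sum_{(n,t)\in\mathcal D}\sum_{s\le t}g_{nt}(s)x_{nt}(s).$$
Its constraints are that $x_{nt}$ is a probability vector on $[1,t]$, that $x_{nt}\le y_n$, that $0\le y_n\le1$, and that $y_m\le y_n$ for all arcs $(m,n)$.

The relaxation of the unrestricted problem is
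$$\text{(LU)}\qquad\min\ \sum_{F,\ell}K_{F\ell}|y_{F\ell}|+\sum_{q=(J,\ell,t)}d_q\sum_j\sum_{s\le t}h_{J\ell_j}(t-s)x_{qj}(s).$$
Here $x_{qj}$ is a probability vector on $[1,t]$ with distribution function $X_{qj}$. The constraints are
$$x_{qj}\le y_{J\ell_j},\qquad X_{qj}\ge X_{q,j+1},\qquad 0\le y_{F\ell}\le y_{\beta(F)\ell}.$$
Both programs have polynomial size. Each is a lower bound for its problem, because schedules give integer solutions of equal cost.

Section 2 develops the structure we need, and Section 3 gives the algorithms. Section 4 proves the hardness result, and Section 5 lists open questions.

## 2. STRUCTURAL RESULTS.

### Dismantlable Networks.

Write $m\preceq n$, and say that $m$ is *below* $n$, if there is a directed path from $m$ to $n$. A list of the nodes is a *construction order* if every node $n$ has the following properties.

- If some earlier node is below $n$, then the earlier nodes below $n$ have a greatest element $f(n)$.
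- If some earlier node is above $n$, then the earlier nodes above $n$ have a least element $b(n)$.

A network is *dismantlable* if it has a construction order.

A node is *idle* if it has no order cost and no demand. Adding idle nodes without changing $\preceq$ on the original nodes does not change the optimal value of (N). Indeed, an idle node can be given the union of the sets of the original nodes below it.

**LEMMA 1.** The following networks are dismantlable, with construction orders computable in polynomial time.

1. The network $\mathcal G$.
2. Every directed tree, with any orientation.
3. Every series–parallel precedence network [Lawler 1978], after idle nodes are added.
4. The intervals of a finite chain, ordered by inclusion.

**PROOF.** For Assertion 1, list the locations with suppliers first. Within each location list larger families first. The earlier nodes below $(F,\ell)$ lie at proper ancestors of $\ell$, and the greatest is $(F,\varphi(\ell))$. The earlier nodes above it lie at $\ell$, and the least is $(\beta(F),\ell)$. This is the order used in Algorithm 2 of Roundy [1988].

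For Assertion 2, grow the tree one leaf at a time. Every path between a new leaf and an earlier node passes through the leaf's unique earlier neighbor.

For Assertion 3, begin with two idle nodes $a\to c$ and insert the network between them recursively. Insert a single node $n$ as $a\to n\to c$. For a parallel composition, insert both parts between $a$ and $c$. For a series composition, insert an idle node $e$ between $a$ and $c$, then the first part between $a$ and $e$, and then the second between $e$ and $c$. No insertion changes the order among earlier nodes, so the two neighbors of a new node serve as $f$ and $b$.

For Assertion 4, list the intervals $[i,j]$ by increasing $j$, breaking ties by increasing $i$. Then $f([i,j])=[i,j-1]$ and $b([i,j])=[i-1,j]$, when these exist. $\square$

### Runs.

Along a construction order, $S_n$ need only be chosen between $S_{f(n)}$ and $S_{b(n)}$. The difficulty is that a tiny increase from $y_{f(n)}$ to $y_n$ can force a whole new order, and such orders accumulate along a path. We therefore replace the requirements imposed by $y$ with stronger random ones. Their expected number of changes is proportional to the change in $y$.

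Take a Poisson process of unit intensity on $(0,T]\times(0,2]\times(0,\infty)$. The three coordinates of a point are its *position*, *height* and *priority*. A point with position in $(s-1,s]$ belongs to period $s$. Let
$$\lambda_0=22,\quad k_0=1,\qquad\text{and}\qquad\lambda_i=8^{i+2},\quad k_i=(1-2^{-i})\lambda_i\quad\text{for }i\ge1.$$

For $y\in[0,2]^T$, let $P_i(y)$ be the set of points of priority at most $\lambda_i$ whose height is at most the value of $y$ in their period. An *$i$-run* of $y$ is a set of $k_i$ points of $P_i(y)$ that are consecutive by position. Its *span* is the interval of periods from its first point to its last. Every $0$-run is called *exposed*. For $i\ge1$, an $i$-run is *exposed* if it has fewer than $k_{i-1}$ points of $P_{i-1}(y)$.

**LEMMA 2.** Let $y'\le y$.

1. Every $i$-run of $y$ contains an exposed $j$-run of $y$ for some $j\le i$.
2. The span of an $i$-run of $y'$ contains the span of an $i$-run of $y$.
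3. An $i$-run of $y$ that is contained in $P_i(y')$ is an $i$-run of $y'$.

**PROOF.** An $i$-run that is not exposed contains $k_{i-1}$ consecutive points of $P_{i-1}(y)$. Assertion 1 follows by induction. The other two assertions follow from $P_i(y')\subset P_i(y)$. $\square$

**LEMMA 3.** Let $y'\le y$. The expected number of exposed $i$-runs of $y$ that are not contained in $P_i(y')$, summed over all $i\ge0$, is at most $24(|y|-|y'|)$.

**PROOF.** The set $P_i(y)\setminus P_i(y')$ has expected size $\lambda_i(|y|-|y'|)$, and each of its points lies in at most $k_i$ of the $i$-runs.

Condition on the positions and heights of the points of priority at most $\lambda_i$. This determines the $i$-runs and the set $P_i(y')$. The priorities remain independent and uniform on $(0,\lambda_i]$. For $i\ge1$, each $i$-run is therefore exposed with probability
$$p_i=\Pr\big[\mathrm{Bin}(k_i,\lambda_{i-1}/\lambda_i)<k_{i-1}\big].$$
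It suffices to show that $22+\sum_{i\ge1}\lambda_ik_ip_i<24$.

First, $\lambda_1k_1p_1=2^{17}(1-22/512)^{256}<1.72$. For $i\ge2$ the binomial has mean $(1-2^{-i})\lambda_{i-1}$, which exceeds $k_{i-1}$ by $2^{-i}\lambda_{i-1}$. Chernoff's bound gives
$$p_i\le\exp\big(-2^{i+2}/(1-2^{-i})\big).$$
Hence $\lambda_2k_2p_2\le4096\cdot3072\,e^{-64/3}<0.01$. The remaining terms total at most $\sum_{i\ge3}64^{i+2}\exp(-2^{i+2})<0.01$. $\square$

### Thinning.

Let $\mu$ be a non-negative vector and let $\eta>0$. A set of periods is an *$\eta$-net* for $\mu$ if it meets every interval $I$ with $\mu(I)\ge\eta$. An $\eta$-net for $\mu$ is also one for every smaller vector.

**LEMMA 4.** An $\eta$-net for $\mu$ that is minimal under inclusion has at most $2|\mu|/\eta$ elements.

**PROOF.** Each element lies in an interval of mass at least $\eta$ that contains no other element. Choose one such interval per element. A period can lie only in the intervals chosen for the nearest elements on its two sides. $\square$

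### Flows Through Consecutive Locations.

Fix a feasible solution to (LU). For $0<\theta\le1$ let $Q_{qj}(\theta)=\min\{s:X_{qj}(s)\ge\theta\}$. This quantile is non-decreasing in $j$ and in $\theta$, and it does not exceed the due date $t$ of $q$. Also $\theta\,(t-Q_{qj}(\theta))\le\sum_s(t-s)x_{qj}(s)$. Consequently,

$$\text{an itinerary with } s_j\ge Q_{qj}(\theta)\text{ for all }j\text{ costs at most }1/\theta\text{ times the holding cost of }q\text{ in (LU).}\tag{1}$$

Fix a location $a$. For $\ell$ in the subtree of $a$, $1\le r\le T+1$ and $0\le s\le T$, define $v_{Fa}(r,s)=y_{Fa}([r,s])$ and, for $\ell\ne a$,
$$v_{F\ell}(r,0)=0,\qquad v_{F\ell}(r,s)=\min\{v_{F\varphi(\ell)}(r,s),\ v_{F\ell}(r,s-1)+y_{F\ell}(s)\}.\tag{2}$$
Intuitively, this is the fractional flow that can enter $a$ in period $r$ or later and reach $\ell$ by period $s$. For $r\le T$ let
$$\mu_{F\ell}(r)=v_{F\ell}(r,T)-v_{F\ell}(r+1,T).$$

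**LEMMA 5.**

1. $\mu_{F\ell}\ge0$ and $|\mu_{F\ell}|\le|y_{F\ell}|$. If $\ell\neq a$ then $\mu_{F\ell}\le\mu_{F\varphi(\ell)}$.
2. If $r\le r'$ then $v_{F\ell}(r',s)\ge v_{F\ell}(r,s)-\mu_{F\ell}([r,r'-1])$.
3. $v_{F\ell}\le v_{\beta(F)\ell}$, and $v_{F\ell}(r,s)=0$ when $r>s$.
4. Let $q$ be a demand point for item $J$ whose path contains $a=\ell_j$. If $i\ge j$ and $0<\theta<\theta+\epsilon\le1$, then $v_{J\ell_i}\big(Q_{qj}(\theta),Q_{qi}(\theta+\epsilon)\big)>\epsilon$.

**PROOF.** Fix $F$ and $r$, and let $\Delta_\ell(s)=v_{F\ell}(r,s)-v_{F\ell}(r+1,s)$. Then $\Delta_\ell(0)=0$, and $\Delta_a$ is non-decreasing. We claim that for $\ell\ne a$,
$$\Delta_\ell(s-1)\le\Delta_\ell(s)\le\Delta_{\varphi(\ell)}(s).\tag{3}$$
The number $\min(A,B)-\min(A',B')$ always lies between $A-A'$ and $B-B'$. By (2), $\Delta_\ell(s)$ therefore lies between $\Delta_\ell(s-1)$ and $\Delta_{\varphi(\ell)}(s)$. Induction on $\ell$ and $s$ gives $\Delta_\ell(s-1)\le\Delta_{\varphi(\ell)}(s-1)\le\Delta_{\varphi(\ell)}(s)$, so (3) holds.

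Thus $0\le\Delta_\ell(s)\le\Delta_\ell(T)=\mu_{F\ell}(r)$. Summing over $r$ gives Assertion 2. Assertion 1 follows from (3) and from $|\mu_{F\ell}|=v_{F\ell}(1,T)\le|y_{F\ell}|$. Assertion 3 follows from (2) by induction.

For Assertion 4, induction on $i$ and $s$ shows that $v_{J\ell_i}(r,s)\ge X_{qi}(s)-X_{qj}(r-1)$. The first term in (2) is handled by $X_{q,i-1}\ge X_{qi}$, and the second by $y_{J\ell_i}\ge x_{qi}$. At the stated quantiles, $X_{qi}(s)\ge\theta+\epsilon$ and $X_{qj}(r-1)<\theta$. $\square$

## 3. THE ALGORITHMS.

### Algorithm 1.

The input is a network with a construction order, and vectors $y_n\in[0,2]^T$ with $y_m\le y_n$ whenever $m\preceq n$. If $f(n)$ does not exist, read $y_{f(n)}=0$ and $S_{f(n)}=\emptyset$. If $b(n)$ does not exist, read $S_{b(n)}=\{1,\dots,T\}$.

> **Step 1.** Generate the Poisson process one priority level at a time. Stop at the first $i^*\ge1$ such that, for every node $n$, every interval $I$ with $y_n(I)\ge1$ contains at least $k_{i^*}$ points of $P_{i^*}(y_n)$.
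>
> **Step 2.** Process the nodes in construction order. Set $S_n\leftarrow S_{f(n)}$. Then, for each $i\le i^*$ and each exposed $i$-run of $y_n$ not contained in $P_i(y_{f(n)})$, add to $S_n$ one period of $S_{b(n)}$ that lies in the span of the run.

**THEOREM 6.** Algorithm 1 is well defined and runs in expected polynomial time. Its output always satisfies $S_m\subset S_n$ for $m\preceq n$, and $S_n$ meets every interval $I$ with $y_n(I)\ge1$. Moreover $\mathrm E|S_n|\le24|y_n|$ for every $n$.

**PROOF.** We show by induction that the sets constructed so far are ordered as claimed, and that each $S_n$ meets the span of every $i$-run of $y_n$ with $i\le i^*$.

The periods needed in Step 2 exist, by Assertion 2 of Lemma 2 and the induction hypothesis for $b(n)$. Since $f(n)\preceq b(n)$, we obtain $S_{f(n)}\subset S_n\subset S_{b(n)}$. By the definition of a construction order, this gives the required inclusions between $S_n$ and all earlier sets.

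An exposed run of $y_n$ is either treated in Step 2 or is a run of $y_{f(n)}$, by Assertion 3. In both cases its span meets $S_n$. Assertion 1 extends this to all runs of level at most $i^*$, completing the induction. By Step 1, every interval with $y_n(I)\ge1$ contains the span of an $i^*$-run, so it meets $S_n$.

Whatever the value of $i^*$, the number of periods added at $n$ is at most the number of runs counted in Lemma 3. Hence
$$\mathrm E|S_n|\le\mathrm E|S_{f(n)}|+24(|y_n|-|y_{f(n)}|).$$
This telescopes along $n,f(n),f(f(n)),\dots$ to give $\mathrm E|S_n|\le 24|y_n|$.

Finally, if $y_n(I)\ge1$, the number of points of $P_i(y_n)$ in $I$ is Poisson with mean at least $\lambda_i$. It is less than $k_i$ with probability at most $\exp(-4^{-i}\lambda_i/2)$. With $N$ nodes we get $\Pr[i^*>i]\le NT^2\exp(-2^{i+5})$. The number of points up to level $i$ is Poisson with mean $2T\,8^{i+2}$, so the expected work is polynomial. The algorithm needs only the order of the positions and comparisons of coordinates with rationals. $\square$

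**THEOREM 7.** Consider problem (N) on a dismantlable network with a given construction order. In expected polynomial time one can compute a feasible solution whose expected cost is at most 25 times the value of (LN). In particular, an optimal nested schedule for the multi-item distribution system can be approximated within 25 in expectation, for all $D$ and $H$.

**PROOF.** Solve (LN) and apply Algorithm 1 to $\frac{25}{24}y$. The expected order cost is at most $25\sum_nK_n|y_n|$.

For $(n,t)\in\mathcal D$ let $r$ be the largest period with $x_{nt}([r,t])\ge24/25$. By Theorem 6, $S_n$ meets $[r,t]$, so the holding cost paid for $(n,t)$ is at most $g_{nt}(r)$. The choice of $r$ gives $x_{nt}([1,r])>1/25$. Since $g_{nt}$ is non-increasing, $g_{nt}(r)\le25\sum_sg_{nt}(s)x_{nt}(s)$. The last statement follows from Lemma 1. $\square$

At a single location nestedness is no restriction. Assertion 4 of Lemma 1 therefore also gives the ratio 25, against the true optimum, for joint replenishment whose families are arbitrary, possibly crossing, intervals in an ordering of the items.

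### Algorithm 2.

The input is a solution to (LU), a location $a$, and a number $\epsilon\in(0,1)$. The algorithm produces orders that carry goods from $a$ to every location in its subtree.

> **Step 1.** Let $\eta=\epsilon/D$. For each family $F$ choose a minimal $\eta$-net $E_{Fa}$ for $\mu_{Fa}$. Moving down the subtree, choose a minimal $\eta$-net $E_{F\ell}\subset E_{F\varphi(\ell)}$ for $\mu_{F\ell}$.
>
> **Step 2.** For $1\le r\le T+1$, let $e_{F\ell}(r)$ be the least element of $E_{F\ell}\cup\{T+1\}$ that is at least $r$. For the family of all items let $\psi_{F\ell}=e_{F\ell}$. For every other family let $\psi_{F\ell}=\psi_{\beta(F)\ell}\circ e_{F\ell}$.
>
> **Step 3.** Let $S^a_{F\ell}$ be the range of $\psi_{F\ell}$, with $T+1$ removed.

Step 1 is possible by Assertion 1 of Lemma 5.

**LEMMA 8.** We have $S^a_{F\ell}\subset S^a_{\beta(F)\ell}$ and $|S^a_{F\ell}|\le(2D/\epsilon)|y_{F\ell}|$. Let $q$ be a demand point for item $J$ whose path $\ell_1,\dots,\ell_k$ contains $a=\ell_j$, and let $0<\theta\le1-\epsilon$. Then there are periods $s_i\in S^a_{J\ell_i}$, $j\le i\le k$, with
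$$Q_{qj}(\theta)\le s_j\le\dots\le s_k\qquad\text{and}\qquad s_i\le Q_{qi}(\theta+\epsilon).$$

**PROOF.** The inclusion follows from Step 2. Since $|S^a_{F\ell}|\le|E_{F\ell}|$, the size bound follows from Lemmas 4 and 5.

Let $r=Q_{qj}(\theta)$ and $s_i=\psi_{J\ell_i}(r)$, so that $s_i\ge r$. Each map $e_{F\ell}$ is non-decreasing, and $e_{F\ell}\ge e_{F\varphi(\ell)}$ because the nets shrink. Hence $s_j\le\dots\le s_k$.

For any $r'$, the interval $[r',e_{F\ell}(r')-1]$ misses $E_{F\ell}$, so its $\mu_{F\ell}$-mass is less than $\eta$. Assertion 2 of Lemma 5 gives
$$v_{F\ell}(e_{F\ell}(r'),s)\ge v_{F\ell}(r',s)-\eta.$$
Take $\ell=\ell_i$ and $s=Q_{qi}(\theta+\epsilon)$. Apply this inequality to the families containing $J$, from the smallest to the largest, using Assertion 3 to pass from each to the next. By Assertion 4, the family $F$ of all items satisfies $v_{F\ell_i}(s_i,s)>\epsilon-D\eta=0$. Thus $s_i\le s\le T$. $\square$

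**THEOREM 9.** Let $\Lambda=1+\lfloor\log_2H\rfloor$. In deterministic polynomial time one can compute a schedule whose cost is at most $\min\{4D\Lambda^2,\ 2D+\rho,\ 2H+1\}$ times the value of (LU).

**PROOF.** Solve (LU), construct the following three schedules, and keep the cheapest.

*The ratio $4D\Lambda^2$.* Number the echelons $1,\dots,H$ from the root. Let $2^{\nu(j)}$ be the largest power of two dividing $j$, as in the binary decomposition of Fenwick [1994]. For every location $a$, in echelon $j$ say, run Algorithm 2 with $\epsilon=1/(2\Lambda)$. Keep its orders only in echelons $j,\dots,j+2^{\nu(j)}-1$, and take the union of all orders kept. An echelon lies in at most one such range for each value of $\nu$. Hence $|S_{F\ell}|\le\Lambda(2D/\epsilon)|y_{F\ell}|=4D\Lambda^2|y_{F\ell}|$.

Fix a demand point $q$ in echelon $k$ and an echelon $j\le k$. Put $j_0=j$ and $j_{p+1}=j_p+2^{\nu(j_p)}$. Since $\nu(j_p)$ strictly increases, at most $\Lambda$ of these numbers are at most $k$. On echelons $j_p,\dots,\min(k,j_{p+1}-1)$, use the periods supplied by Lemma 8 with $a=\ell_{j_p}$ and $\theta_p=\frac12+p\epsilon$. Successive pieces fit together, because
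$$Q_{q,\,j_{p+1}-1}(\theta_{p+1})\le Q_{q,\,j_{p+1}}(\theta_{p+1}).$$
We obtain order periods $Q_{qj}(\frac12)\le s^j_j\le\dots\le s^j_k\le t$. Then $s_i=\max_{j\le i}s^j_i$ defines an itinerary with $s_i\ge Q_{qi}(\frac12)$ for all $i$. By (1), the holding cost is at most doubled.

*The ratio $2D+\rho$.* Let $\theta=\rho/(2D+\rho)$. Run Algorithm 2 once, at the root, with $\epsilon=1-\theta$. The order cost grows by at most $2D/\epsilon=2D+\rho$. Every demand point gets an itinerary with $s_1\ge Q_{q1}(\theta)$, which costs at most $\rho\,d_qh_{J\ell_1}(t-Q_{q1}(\theta))$. This is at most $\rho/\theta=2D+\rho$ times its holding cost in (LU).

*The ratio $2H+1$.* Let $\eta=2/(2H+1)$ and $\theta_j=(2j+1)/(2H+1)$. At each location, move down the family tree and choose a minimal $\eta$-net $S_{F\ell}\subset S_{\beta(F)\ell}$ for $y_{F\ell}$. By Lemma 4 the order cost grows by at most $2H+1$. The interval $[Q_{qj}(\theta_{j-1}),Q_{qj}(\theta_j)]$ has $x_{qj}$-mass at least $\eta$, so it contains some $s_j\in S_{J\ell_j}$. These periods form an itinerary, and (1) applies with $\theta_0=1/(2H+1)$. $\square$

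## 4. HARDNESS OF NON-NESTED SCHEDULES.

A *unique game* consists of a bipartite graph with sides $U$ and $W$, a set of $R$ labels, and a permutation $\pi_{uw}$ of the labels for each edge. A labeling of the vertices satisfies the edge $(u,w)$ if $\pi_{uw}$ maps the label of $u$ to that of $w$.

We use the Unique Games Conjecture of Khot [2002] in the following equivalent form [Khot and Regev 2008, Bansal and Khot 2009]. For every $\delta>0$ there is an $R$ such that, for games in which all vertices of $U$ have the same degree, it is NP-hard to distinguish these cases.

- *Yes:* Some labeling satisfies every edge at a set $U_0\subset U$ with $|U_0|\ge(1-\delta)|U|$.
- *No:* No labeling satisfies more than a fraction $\delta$ of the edges.

A proof of the conjecture is given in a recent preprint [OpenAI 2026]. We use only the statement.

**THEOREM 10.** Assume the Unique Games Conjecture, and fix a sufficiently large $D$. Consider systems with family depth $D$, with $D+1$ echelons, and with conventional holding cost rate 1 for every item at every location. It is NP-hard to distinguish systems that have a schedule of cost at most $3\log_2D+24$ from systems in which every schedule costs more than $D/48000$.

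The idea is that goods can pass quickly through all echelons only if the trucks they use agree on a date. The two trees are arranged so that the information identifying a truck is split into additive shares. As a result, its position in the trees tells it nothing beyond a noisy view of the demand. Two lemmas show that such views produce agreement only when they encode a good labeling.

### Two Lemmas.

The first lemma shows that a truck cannot find a common date from the calendar. A *block sequence* is a sequence $B=(B_1,\dots,B_{4D})$ of non-empty subsets of an ordered set, each lying entirely before the next. For a function $e$ of increasing $3D$-tuples and $0\le\sigma<D$, let $e_\sigma(B)$ be the average of $e$ over $B_{\sigma+1}\times\dots\times B_{\sigma+3D}$.

**LEMMA 11.** For every $D$ and $\eta>0$ there are an integer $T_0$ and a rational probability distribution on block sequences in a $T_0$-element ordered set with the following property. For every $e$ with values in $[0,1]$ and every $0\le\sigma<D$,
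$$\mathrm E\,|e_\sigma(B)-e_0(B)|\le\eta.$$

The proof is in Appendix A.

A *mask* of $p\in\mathbb Z_D$ is a random element of $\mathbb Z_D^m$ with $p$ in a uniformly chosen slot and independent uniform entries elsewhere. A vector $p\in\mathbb Z_D^R$ is masked independently in each coordinate. If $p$ is uniform, so is its mask. For $G:(\mathbb Z_D^m)^R\to[0,1]$, let $AG(p)$ be the expectation of $G$ on a mask of $p$.

Let $G=\sum_{S\subset\{1,\dots,R\}}G_S$ be the orthogonal (Efron–Stein) decomposition under the uniform measure. The *degree-$d$ influence* of label $r$ on $G$ is $\sum_{S\ni r,\,|S|\le d}\|G_S\|_2^2$. Each influence is a convex function of $G$ and is at most 1. The influences sum to at most $d$.

**LEMMA 12.** For every $D$, even $m\ge2$ and $\xi>0$ there are $d$ and $\tau>0$, independent of $R$, with the following property. If all degree-$d$ influences on $G$ are at most $\tau$, then for uniform $p$,
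$$\mathrm E\,[AG(p)^m]\le(\mathrm E\,G)^{m/2}+\xi.$$

The proof is in Appendix B.

### The Construction.

Let $\gamma=1/48000$, and let $m$ be the least even integer with $2^m\ge40D$. Then $3m+2\le3\log_2D+24$. Apply Lemma 11 with $\eta=\gamma/(6D)$ and Lemma 12 with $\xi=40^{-m}$. The resulting $T_0$, $d$ and $\tau$ depend only on $D$. Put
$$C=\frac{2d}{\tau}\cdot3D\cdot T_0^{3D},\qquad\delta=\min\Big\{\frac1{3D},\frac{\tau}{20C}\Big\},$$
and take a unique game with this $\delta$.

The horizon is $T=(D+1)^{T_0}$. The ordered set of Lemma 11 is the set of periods $T-(D+1)^j$, $0\le j<T_0$.

*Scenarios and views.* A *scenario* $\omega=(w,p,B)$ has three independent parts: the end $w\in W$ of a uniform edge, a uniform $p\in\mathbb Z_D^R$, and a block sequence $B$ from Lemma 11. Given $\omega$, a *view* $(u,x,\zeta)$ is drawn as follows.

- Choose a uniform edge $(u,w)$ at $w$ and a uniform shift $\sigma\in\{0,\dots,D-1\}$.
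- Choose dates $x=(x_1,\dots,x_{3D})$ uniformly from $B_{\sigma+1}\times\dots\times B_{\sigma+3D}$.
- For each label $r$, let $\zeta_r$ be an independent mask of $p_{\pi_{uw}(r)}-\sigma$.

Unconditionally, $u$, $x$ and $\zeta$ are independent, $u$ and $\zeta$ are uniform, and $x$ has a fixed rational distribution. Replace each view by a number of equally likely copies proportional to its probability. We may then identify views with the elements of $\mathbb Z_M$, where $M=O(|U|)$, so that a view is unconditionally uniform.

*Items, locations and trucks.* The items are the sequences $(a_2,\dots,a_D)$ over $\mathbb Z_M$. For $1\le i\le D$, the items with a common suffix $(a_{i+1},\dots,a_D)$ form a family. The locations are the sequences $(c_1,\dots,c_i)$ over $\mathbb Z_M$, $0\le i\le D$. Each is supplied by its longest proper prefix.

A *truck of stage $i$*, $1\le i\le D$, is a pair consisting of a location $(c_1,\dots,c_i)$ and a family $(a_{i+1},\dots,a_D)$. Each truck has order cost $1/(DM^D)$, and all other order costs are zero. The order cost of a schedule is thus the average number of orders per truck. The *view* of a truck is
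$$c_1+\dots+c_i+a_{i+1}+\dots+a_D\in\mathbb Z_M.$$
Its *context* is the list of these coordinates other than $c_i$. A truck is determined by its stage, context and view.

*Demands.* A random *request* consists of a scenario $\omega$, views $v_1,\dots,v_D$ drawn independently given $\omega$, and an independent uniform item $(a_2,\dots,a_D)$. Its destination $(c_1,\dots,c_D)$ is given by
$$c_1=v_1-(a_2+\dots+a_D),\qquad c_i=a_i+v_i-v_{i-1}\quad(i\ge2).\tag{4}$$
The truck that carries the request at stage $i$ then has view $v_i$. For fixed views, (4) makes the context of that truck a bijective function of the item. Hence

$$\text{the context at any one stage is uniform and independent of }(\omega,v_1,\dots,v_D).\tag{5}$$

Let $t^-=\max B_D$, $t^+=\min B_{D+1}$ and $t=\max B_{3D-1}$. Each possible request contributes a demand for its item at its destination in period $t$. The quantity is its probability divided by $T-t^+$. Contributions to the same demand point are added. Since $D$ and $R$ are constants, the system is constructed in polynomial time.

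### Analysis of the Construction.

**LEMMA 13.** In the Yes case some schedule costs at most $3m+2$.

**PROOF.** Consider a truck of stage $i$ with view $(u,x,\zeta)$. If $u\notin U_0$, it orders at all $3D$ dates $x_j$. If $u\in U_0$ has label $r$, it orders at those $x_j$ for which $j-i$, modulo $D$, is an entry of $\zeta_r$. The order cost is at most $3m+3D\delta\le3m+1$.

Take a request, and let $p^*\in\{0,\dots,D-1\}$ be the coordinate of $p$ at the label of $w$. The view $v_i$, drawn with shift $\sigma$, has a date in block $D+p^*+i$. Its index $j=D+p^*+i-\sigma$ satisfies $j-i\equiv p^*-\sigma$, so the truck orders on that date. These dates increase with $i$ and lie in $[t^+,t]$. Let the root order on the first of them. Each unit is then held for at most $T-t^+$ periods, so the total holding cost is at most 1. $\square$

**LEMMA 14.** In the No case every schedule costs more than $\gamma D$.

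**PROOF.** Suppose that a schedule costs at most $\gamma D$. Given a scenario, divide $(t^-,t]$ into *zones*
$$Z_z=(\max B_{z-1},\ \max B_z],\qquad D+1\le z\le3D-1.$$
Fix a stage, a context and a scenario, and draw a fresh view from that scenario. This selects a truck. Call the triple *dispersed* if, for every zone, the selected truck orders in that zone with probability at most $1/20$.

*Claim 1: For a random request and a uniform stage, the triple is dispersed with probability at least $0.7$.*

By (5), the stage $i$, the context $\kappa$, and $w$, $p$, $B$ are independent. Fix $i$ and $\kappa$. For $2\le j\le3D-1$, let $f_{uxj}(\zeta)$ be the fraction of the copies of the view $(u,x,\zeta)$ whose trucks order in the open interval $(x_{j-1},x_{j+1})$. For given $w$ and $B$ define
$$G_z(\zeta)=\mathop{\mathrm E}_{u,\sigma,x}\ f_{u,x,z-\sigma}\big((\zeta_{\pi_{uw}(r)}-\sigma)_r\big).$$
Here $u,\sigma,x$ are drawn as for a view, and $\sigma$ is subtracted from every entry. With $j=z-\sigma$ we have $Z_z\subset(x_{j-1},x_{j+1})$. The probability of an order in $Z_z$ is therefore at most $AG_z(p)$. We bound the means and the influences of the functions $G_z$.

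For the means, let $e^j(x)$ be the average of $f_{uxj}(\zeta)$ over uniform $\zeta$ and the edges $(u,w)$ at $w$. This function does not depend on $B$. For every $z$,
$$\mathrm E\,G_z=\frac1D\sum_\sigma e^{z-\sigma}_\sigma(B)\ \le\ Y\equiv\frac1D\sum_je^j_0(B)+\frac1D\sum_{j,\sigma}\big|e^j_\sigma(B)-e^j_0(B)\big|.$$
An order lies in at most two of the intervals $(x_{j-1},x_{j+1})$. So the expectation of $\sum_je^j_\sigma(B)$, over $i,\kappa,w,B$ and a uniform $\sigma$, is at most twice the order cost, and hence at most $2\gamma D$. Lemma 11 now gives $\mathrm E\,Y\le2\gamma+3\eta+3D\eta\le3\gamma$. By Markov's inequality, $Y\le30\gamma=1/1600$ except with probability at most $0.1$.

For the influences we use the decoding argument of Khot et al. [2007]. Keep $i$ and $\kappa$ fixed. Let $L(u)$ be the set of labels whose degree-$d$ influence on some $f_{uxj}$ is at least $\tau/2$. Then $|L(u)|\le C$. Call $w$ *marked* if, for some $B$ and $z$, some label $r(w)$ has degree-$d$ influence greater than $\tau$ on $G_z$.

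Subtracting $\sigma$ does not change influences. By convexity, at least a fraction $\tau/2$ of the edges at a marked $w$ therefore have $\pi_{uw}^{-1}(r(w))\in L(u)$. Give each marked $w$ the label $r(w)$, and give each $u$ a uniform label from $L(u)$, if that set is non-empty. The expected fraction of satisfied edges is at least $\Pr[w\text{ marked}]\cdot\tau/(2C)$. Thus $\Pr[w\text{ marked}]\le2C\delta/\tau\le0.1$.

Now suppose that $Y\le1/1600$ and that $w$ is not marked. Neither event involves $p$. Lemma 12 and Markov's inequality give
$$\Pr_p[AG_z(p)>1/20]\le20^m(40^{-m}+\xi)=2^{1-m}.$$
There are fewer than $2D$ zones, and $2D\cdot2^{1-m}\le0.1$. The three exceptional probabilities total at most $0.3$, which proves Claim 1.

For a request, let $t_0=t^-+1$. Let $t_i$ be the first order period of its stage-$i$ truck that is at least $t_{i-1}$, or $\infty$ if there is none.

*Claim 2: $\Pr[t_D>t]\le\gamma$.*

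If $t_D>t$, every itinerary for the request starts in period $t^-$ or earlier. By the spacing of the periods,
$$t-t^-\ \ge\ (D+1)(T-t^+)-(T-t)\ \ge\ D(T-t^+).$$
Such a request therefore contributes at least $D$ times its probability to the holding cost. This proves Claim 2.

Let $Z_z$ be the zone containing $\min(t_{i-1},t)$. Say that the request is *delayed at stage $i$* if its stage-$i$ truck has no order in those of $Z_z,\dots,Z_{z+9}$ that exist.

Condition on the scenario, the item and $v_1,\dots,v_{i-1}$. This fixes $t_{i-1}$ and, by (4), the context at stage $i$. The view $v_i$ is still a fresh draw. If the triple is dispersed, a delay thus has conditional probability at least $1-10/20=1/2$. By Claim 1, the expected number of delays is at least $0.35D$.

If $t_D\le t$, each delay moves the request forward by at least ten zones, so there are at most $D/5$ delays. By Claim 2, the expected number of delays is at most $(0.2+\gamma)D$. This is a contradiction. $\square$

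Lemmas 13 and 14 prove Theorem 10.

## 5. DIRECTIONS FOR FURTHER WORK.

We have not determined whether the factor $\log^2H$ in Theorem 9 is needed when $\rho$ is unbounded. A ratio of $O(D)$ in that case would match Theorem 10 up to a logarithm for all holding costs. It would also be of interest to remove that last logarithm.

The constant 25 is surely not the best possible, and a deterministic version of Algorithm 1 would be useful. Since Theorem 6 bounds the number of orders at each node separately, it may also apply to problems with limits on order frequencies.

The horizon in Theorem 10 is a constant for each $D$, but an enormous one. The theorem therefore does not exclude good ratios for non-nested schedules over short horizons.

## APPENDIX A: PROOF OF LEMMA 11.

The proof combines the minimax theorem with Ramsey's theorem. Alon et al. [2019] use Ramsey's theorem in a similar way to make an algorithm blind to numerical values. The averaging step goes back to Brunel and Sucheston [1974].

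**PROOF.** Let $n=3D$, and choose an integer $L\ge6Dn^2/\eta^2$. Define
$$\Psi(B,e)=\sum_{\sigma=0}^{D-1}\big(e_\sigma(B)-e_0(B)\big)^2.$$
By the Cauchy–Schwarz inequality it suffices to find a distribution on $B$ with $\mathrm E\,\Psi(B,e)\le\eta^2$ for all $e$. Since $\Psi$ is convex in $e$, we need only consider $e$ with values in $\{0,1\}$. This gives a finite zero-sum game with rational payoffs, which has rational optimal strategies. By the minimax theorem it suffices to show that, for large $T_0$, every distribution on $e$ admits a $B$ with $\mathrm E_e\Psi(B,e)\le\eta^2$.

Fix a distribution on $e$, and regard each $e(x)$ as a vector in the corresponding $L^2$ space. All inner products $\langle e(x),e(x')\rangle$ lie in $[0,1]$. The *pattern* of $(x,x')$ records the order relations, including equalities, among their entries. There are finitely many patterns, and each involves at most $2n$ elements.

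Color each set of at most $2n$ elements by the inner products of all pairs whose entries make up that set, listed by pattern and rounded down to multiples of $1/L$. The number of colors depends only on $n$ and $L$. Apply Ramsey's theorem once for each set size. If $T_0$ is large enough in terms of $D$ and $L$, we obtain $4DL$ elements on which the rounded inner product depends only on the pattern. Divide them into consecutive blocks $B_1,\dots,B_{4D}$ of size $L$.

Consider two increasing $n$-tuples of block indices that differ in exactly one coordinate. Let $B'$ and $B''$ be the two blocks used in that coordinate. For $s\in B'\cup B''$, let $g(s)$ be the average of $e$ over the other coordinates, with this coordinate fixed at $s$.

Both $B'$ and $B''$ lie strictly between the blocks of the neighboring coordinates. So for $s<s'$, the distribution of the patterns that occur in $\langle g(s),g(s')\rangle$ does not depend on $(s,s')$. Hence there is a number $\alpha\in[0,1]$ such that $|\langle g(s),g(s')\rangle-\alpha|\le1/L$ whenever $s\ne s'$.

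Expand the squared norm of $\frac1L\sum_{B'}g-\frac1L\sum_{B''}g$. The coefficients in the expansion sum to zero, so $\alpha$ may be subtracted from every inner product. The off-diagonal terms then contribute at most $4/L$, and the diagonal terms at most $2/L$. Changing one block index therefore moves the average of $e$ by at most $\sqrt{6/L}$ in norm.

We can pass from $(1,\dots,n)$ to $(\sigma+1,\dots,\sigma+n)$ in at most $n$ such changes, by moving the last coordinate first. Thus $\mathrm E_e(e_\sigma(B)-e_0(B))^2\le6n^2/L$. Summing over $\sigma$ completes the proof. $\square$

## APPENDIX B: PROOF OF LEMMA 12.

For each coordinate of $\mathbb Z_D^R$, choose a real orthonormal basis of the mean-zero functions on $\mathbb Z_D$. A function $P$ on $\mathbb Z_D^R$ is then a multilinear polynomial in these basis functions, and its component $P_S$ is homogeneous of degree $|S|$. Let $\tilde P$ be the same polynomial evaluated at independent standard Gaussians. We use two published results.

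- *Invariance* [Mossel, O'Donnell and Oleszkiewicz 2010]. Let $P$ have degree at most $d$, variance at most 1, and all influences at most $\tau$. Let $\chi$ be a smooth function with bounded third derivative. Then $|\mathrm E\chi(P)-\mathrm E\chi(\tilde P)|\le C'\sqrt\tau$, where $C'$ depends only on $D$, $d$ and $\chi$.
- *Gaussian hypercontractivity* [Nelson 1973]. For $m\ge2$, $\ \|\tilde P\|_m^2\le\sum_S(m-1)^{|S|}\|P_S\|_2^2$.

**PROOF.** First let $R=1$. Given a mask, the hidden value is a uniformly chosen entry of it. So the adjoint of $A$ sends a function on $\mathbb Z_D$ to its average over $m$ independent arguments. On mean-zero functions this operator has norm $m^{-1/2}$, and hence so does $A$. Also $A$ preserves constants and means. For general $R$, taking tensor products gives
$$\|(AG)_S\|_2^2\le m^{-|S|}\|G_S\|_2^2.\tag{6}$$

Let $P=\sum_{|S|\le d}(AG)_S$. By (6), $\|AG-P\|_2\le m^{-d/2}$, the variance of $P$ is at most 1, and its influences are at most $\tau$. By (6) and hypercontractivity,
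$$\|\tilde P\|_m^2\le\|G\|_2^2\le\mathrm E\,G.$$

Let $\chi(s)$ be $s^m$ times a smooth, compactly supported cutoff that takes values in $[0,1]$ and equals 1 on $[0,1]$. Since $m$ is even, $\chi(s)\le s^m$ for all $s$. Since $AG$ takes values in $[0,1]$,
$$\mathrm E\,(AG)^m=\mathrm E\chi(AG)\le\mathrm E\chi(\tilde P)+\|\chi'\|_\infty m^{-d/2}+C'\sqrt\tau .$$
The first term on the right is at most $(\mathrm E\,G)^{m/2}$. Choose $d$ so that the second is at most $\xi/2$, and then choose $\tau$ so that the third is at most $\xi/2$. $\square$
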